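# Epipolar measurements against a fixed reference view need seven landmarks to have full rank from every viewpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Pose observers driven by the epipolar constraint compare each new image of a set of landmarks with one reference image. Five landmarks in general position locally determine the attitude and the direction of translation from a generic viewpoint, but a moving camera need not stay at generic viewpoints. We ask how many landmarks make the Jacobian of the calibrated epipolar constraints full rank at *every* camera position other than the reference centre and the landmarks. The answer is seven. For five generic landmarks, the singular positions form the cone over a smooth quartic curve. Every scene of six landmarks has a line of singular positions. Generically there are nine such complex lines, and every odd number of real ones up to nine occurs. Seven generic landmarks have none. Seven is also the least number for which some scene gives both full rank and a unique essential matrix from every viewpoint, and eight is the least number for which a generic scene does. These results correct the rank lemma used in the analysis of the polar equivariant filter.

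## 1 Introduction

The relative pose of two calibrated views has five degrees of freedom once scale is discarded, and each matched point supplies one epipolar constraint. Five points are therefore the minimum for a single pair of images. An observer has a different task: the landmarks and the reference image are chosen once, and the camera then goes wherever its mission takes it.

Hua et al. [2] and Gintrand et al. [3] studied Riccati observers that use the epipolar constraint as a pseudo-measurement. With measured velocities, three landmarks are enough if the translation is sufficiently exciting [2]. Bouazza, Mahony and Hamel [1] introduced a polar symmetry that separates the range from the other five coordinates. In their filter, motion is meant to be needed only for the range. The other five coordinates are to be read from the current image, through an $m\times5$ output matrix that is asserted to have full rank for $m\ge5$ suitably placed landmarks.

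For a *given* pair of cameras, the failures of relative pose estimation are well understood. They occur when the points lie on certain ruled quadrics, studied by Krames [4], Longuet-Higgins [5], Horn [6], Maybank [7], and Kahl and Hartley [8]. The closest result to ours is that of Fan, Kileel and Kimia [9, Theorem 20], who characterize the ill-posed five-point scenes by such a quadric through the baseline. These criteria decide whether one viewpoint is bad. They do not say whether a scene can be free of bad viewpoints. For *absolute* pose, Pascual-Escudero et al. [10] showed that four generic known points always leave two to six singular camera positions. We know of no counterpart for relative pose.

In this paper, we fix the scene and the reference view and determine the positions at which the measurement is *singular* (its Jacobian loses rank). We also study those at which it is *ambiguous* (a second essential matrix fits). The results are as follows.

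| Landmarks | Singular positions | Ambiguous positions |
|---|---|---|
| 5, generic | cone over a smooth quartic | not studied |
| 6, arbitrary | at least one line | not studied |
| 6, generic | 1, 3, 5, 7 or 9 lines | present, even after a chirality check |
| 7, generic | none | on at most six lines; absent for one open set of scenes and present for another |
| 8 or more, generic | none | none |

The second row is the main obstruction. No placement of six landmarks avoids it, because the number of complex singular lines is odd.

Sections 2 and 3 give the background and state the problem. Section 4 treats rank, Section 5 treats uniqueness, and Section 6 draws the consequences for observers. Section 7 concludes, and the computational proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Mathematical notation

We write $a^\times b=a\times b$, denote the unit sphere by $\mathbb S^2$, and let $\Pi_u$ be the orthogonal projector onto $u^\perp$. The dot and cross products are extended bilinearly to $\mathbb C^3$, and $\mathbb P^2$ is the complex projective plane.

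A *scene* is a tuple of landmarks $P_1,\dots,P_m\in\mathbb R^3\setminus\{0\}$, expressed in the frame of the reference camera. A property holds for a *generic* scene if it holds outside a proper algebraic subset of $\mathbb R^{3m}$.

### 2.2 Bihomogeneous systems

A common zero of four bihomogeneous forms on $\mathbb P^2\times\mathbb P^2$ is *simple* if their Jacobian in local coordinates is invertible there. We use the closedness of projections and Bézout's theorem in the following form.

**Lemma 1** (see [11, Chapters 1 and 4]). *Consider bihomogeneous forms on $\mathbb P^2\times\mathbb P^2$ whose coefficients are regular functions of a parameter in a Zariski open subset $U$ of $\mathbb C^N$.*

*(a) The parameters for which there is a common zero form a Zariski closed subset of $U$. For four forms, so do the parameters for which there is a non-simple common zero.*

*(b) If four forms of bidegrees $(a_k,b_k)$ have finitely many common zeros, their number with multiplicity is the coefficient of $y^2z^2$ in $\prod_k(a_ky+b_kz)$. A zero has multiplicity one exactly when it is simple.*

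### 2.3 Background on critical surfaces

For vectors $u,w$, define the quadratic form

$$q_{u,w}(P):=(u\times P)\cdot(w\times P)=(u\cdot w)(P\cdot P)-(u\cdot P)(w\cdot P).$$

An *orthogonal quadric* is a nonzero polynomial $q_{u,w}(P)+n\cdot P+k$ with $u,w,n,k$ real. This class is invariant under translation. A quadric is *nondegenerate* if its $4\times4$ symmetric matrix is invertible.

The linear map $T(M):=\frac12\operatorname{tr}(M)I_3-M$ is invertible on symmetric matrices, and it sends the matrix of $q_{u,w}$ to $\frac12(uw^\top+wu^\top)$. Two facts follow.

- The form $q_{u,w}$ vanishes identically only if $u=0$ or $w=0$.
- A real quadric whose quadratic part has matrix $M$ is orthogonal exactly when the middle eigenvalue of $T(M)$ is zero. This is the condition for a real ternary quadratic form to be a product of two real linear forms.

## 3 Problem formulation

Let $(R,x)\in\mathbf{SO}(3)\times\mathbb R^3$ be the pose of the current camera, and call $x$ *admissible* if $x\notin\{0,P_1,\dots,P_m\}$. With $x_d=x/|x|$, the bearings and pseudo-measurements of [1] are

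$$\mathring p_i=\frac{P_i}{|P_i|},\qquad p_i=\frac{R^\top(P_i-x)}{|P_i-x|},\qquad h^i=\mathring p_i^\top x_d^\times Rp_i .$$

Keep the bearings fixed and differentiate $h$ at the true pose along $\delta R=\omega^\times R$, $\delta x_d=\eta$. This gives a linear map $J(x):\mathbb R^3\times x^\perp\to\mathbb R^m$, independent of $R$, with components

$$J_i(x)(\omega,\eta)=\frac{P_i^\top(\eta^\times+x_d^\times\omega^\times)(P_i-x)}{|P_i|\,|P_i-x|}.\tag{1}$$

The matrix $\bar C_t$ of [1, eq. (21)] is $J(x)$ written in an orthonormal basis. Indeed, if $Q$ is the rotation in the polar state that takes $x_d$ to $\mathbf e_3$, its columns correspond to $\omega=Q^\top\mathbf e_j$ for $j=1,2,3$ and to $\eta=Q^\top(\mathbf e_3\times\mathbf e_j)$ for $j=1,2$.

A second pose with attitude $AR$ and direction $\ell\in\mathbb S^2$ fits the same bearings when

$$P_i^\top E(P_i-x)=0\quad(i=1,\dots,m),\qquad E=\ell^\times A .\tag{2}$$

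**Definition 1.** An admissible position $x$ is *singular* if $\operatorname{rank}J(x)<5$. It is *ambiguous* if (2) holds for some $\ell\in\mathbb S^2$ and $A\in\mathbf{SO}(3)$ with $E\ne\pm x_d^\times$.

Thus the four decompositions of the true essential matrix count as one solution. The next two propositions put the classical critical-surface criteria [4–9] in the form we need. They are proved in Appendix A.

**Proposition 1.** *For admissible $x$,*

$$J_i(x)(\omega,\eta)=-\frac{q_{x_d,\omega}(P_i)+n\cdot P_i}{|P_i|\,|P_i-x|},\qquad n=|x|\,(\eta\times x_d+\Pi_x\omega).\tag{3}$$

*Hence $x$ is singular if and only if there is $(\omega,n)\neq0$ such that*

$$q_{x,\omega}(P_i)+n\cdot P_i=0\quad(i=1,\dots,m),\qquad n\cdot x=0.\tag{4}$$

The solvability of (4) depends only on the line $\mathbb Rx$, which we then call a *singular line*. Complex singular lines are defined by the same equations. The polynomial $q_{x,\omega}(P)+n\cdot P$ is nonzero and vanishes on the landmarks and on this line.

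If $P_1,P_2,P_3$ are linearly independent, the first three equations give $n$ as a bilinear function of $(x,\omega)$, and $\omega\ne0$. What remains is the *reduced system* on $\mathbb P^2\times\mathbb P^2$. It has $m-3$ equations of bidegree $(1,1)$ and one, $n\cdot x=0$, of bidegree $(2,1)$.

**Proposition 2.** *If $A$ is the rotation by $\theta$ about $u\in\mathbb S^2$, then*

$$P^\top\ell^\times AP=q_{u,w_\theta}(P),\qquad w_\theta=-\sin\theta\,\ell+(1-\cos\theta)\,u\times\ell.\tag{5}$$

*(a) If $x$ is ambiguous, with second solution $E=\ell^\times A$, then $P^\top E(P-x)$ is an orthogonal quadric vanishing on the landmarks and on $\mathbb R\ell$.*

*(b) Suppose that an orthogonal quadric $q_{u,w}(P)+n\cdot P$ vanishes on the landmarks and on a line $\mathbb R\ell$ with $u\times\ell\neq0$ and $w\times\ell\ne0$. Then all admissible points of some line are ambiguous.*

*(c) The ambiguous positions that lead in (a) to a given nondegenerate quadric, up to a factor, and to a given line $\mathbb R\ell$ are collinear.*

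## 4 Rank analysis

### 4.1 Five landmarks

For $m=5$, system (4) is square in $(\omega,n)$, with determinant

$$D(x)=\det\begin{pmatrix}|P_1|^2x^\top\Pi_{P_1}&P_1^\top\\ \vdots&\vdots\\ |P_5|^2x^\top\Pi_{P_5}&P_5^\top\\ 0&x^\top\end{pmatrix}.$$

This is a quartic form in $x$. The following example is worked out in Appendix A.

**Lemma 2.** *For the five landmarks $(\pm1,\pm1,1)$ and $(1,0,0)$, the curve $D=0$ in $\mathbb P^2$ is a smooth quartic.*

**Theorem 1.** *For five landmarks, the singular lines are the zeros of $D$, and they include the lines of sight $\mathbb RP_i$. If the five lines of sight are distinct, there are infinitely many real singular lines. For a generic scene, $D=0$ is a smooth quartic and $D$ takes both signs.*

*Proof.* The description by $D$ is Proposition 1. At $x=P_i$, row $i$ equals the last row, so $D(P_i)=0$.

Suppose that the lines of sight are distinct and that $D$ has finitely many zeros in the real projective plane. We use a standard argument on semidefinite quartics (compare [12]). The complement of the zeros is connected, so $D$ has constant sign there. Its gradient therefore vanishes at the five points $[P_i]$.

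If three of these points are collinear, the restriction of $D$ to their line is a binary quartic with three double zeros. Otherwise they lie on a smooth real conic, on which $D$ restricts to a binary form of degree eight with five double zeros. In both cases the restriction vanishes identically, a contradiction.

By Lemma 2, the discriminant of $D$ is a nonzero polynomial in the landmarks, so the curve is generically smooth. The gradient at the real zero $P_1$ is then nonzero, and $D$ changes sign. ∎

In particular, a camera cannot move from $\{D>0\}$ to $\{D<0\}$ without meeting the singular cone.

### 4.2 Six landmarks

A sixth landmark generically reduces the cone to finitely many lines. The examples below, also worked out in Appendix A, are used to count them.

**Lemma 3.** *For the six landmarks $(\pm a,\pm1,1)$ and $(\pm d,0,e)$, the reduced system has exactly nine distinct solutions in each of the following cases. The last row is the number of real solutions.*

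| $(a,e)$ | $(2,3)$ | $(1,\frac12)$ | $(1,\frac12)$ | $(1,\frac12)$ | $(1,\frac12)$ |
|---|---|---|---|---|---|
| $d^2$ | $1$ | $7/8$ | $1/8$ | $5/8$ | $3/8$ |
| real | 1 | 3 | 5 | 7 | 9 |

**Theorem 2.** *Every scene of at most six landmarks has a real singular line. A generic scene of six landmarks has exactly nine complex singular lines, of which an odd number are real. Each of the numbers $1,3,5,7,9$ occurs on a nonempty open set of scenes.*

*Proof.* Let $m=6$, with $P_1,P_2,P_3$ independent. The Bézout number of the reduced system is the coefficient of $y^2z^2$ in $(y+z)^3(2y+z)$, which is $2\cdot3+3=9$. The nine solutions in each case of Lemma 3 are therefore simple.

By Lemma 1(a), all solutions are simple for a generic scene. They are then isolated, hence finite in number, and there are exactly nine by Lemma 1(b).

The equations are linear in $\omega$, so two solutions with the same $[x]$ would give a whole line of solutions. Hence the nine solutions have distinct $[x]$, and $[\omega]$ is real whenever $[x]$ is. Complex conjugation pairs off the non-real solutions, so the number of real singular lines is odd.

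By the implicit function theorem, simple real solutions stay real and non-real ones stay non-real under small changes of the scene. The five counts in Lemma 3 thus hold on open sets.

Now take any scene of six landmarks and approximate it by generic scenes. Each of these has a real solution of (4), which we normalize by $|x|=1$ and $|(\omega,n)|=1$. A subsequence converges to a normalized solution for the given scene. For $m<6$, first add arbitrary landmarks. ∎

**Remark 1.** A singular line passes through the reference centre, so it contains positions arbitrarily close to the reference view. Requiring that the landmarks remain visible does not exclude it.

### 4.3 Seven landmarks

**Theorem 3.** *A generic scene of $m\ge7$ landmarks has no singular line. For any scene without a real singular line, there is $c>0$ such that*

$$\sigma_{\min}(J(x))\ \ge\ \frac{c\,|x|}{(1+|x|)^2}\qquad\text{for all admissible }x.\tag{6}$$

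*Proof.* Take six generic landmarks. By the proof of Theorem 2, each of their nine singular lines carries one polynomial $F_k=q_{x,\omega}+n\cdot P$, up to a factor, and $F_k\neq0$. If $P_7$ is chosen with $F_k(P_7)\ne0$ for every $k$, the reduced system has no solution. Lemma 1(a) extends this to a generic scene of $m\ge7$ landmarks.

If there is no real singular line, compactness gives $c_1>0$ such that

$$\max_i|q_{x_d,\omega}(P_i)+n\cdot P_i|\ge c_1(|\omega|+|n|)$$

for all $x_d\in\mathbb S^2$, all $\omega$ and all $n\perp x_d$. The denominators in (3) are at most $c_2(1+|x|)$ for some constant $c_2$. The formula for $n$ gives $|\eta|\le|\omega|+|n|/|x|$, and so

$$|\omega|+|\eta|\le2\,\frac{1+|x|}{|x|}\,(|\omega|+|n|).$$

These three bounds imply (6). ∎

The proof gives a selection rule. Given six generic landmarks, a seventh removes all singular positions exactly when it avoids the quadrics $F_k$ of the real singular lines.

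## 5 Uniqueness analysis

Full rank gives only local uniqueness. We now consider distinct solutions of the constraints. A solution *passes the chirality check* if each pair of corresponding rays meets at positive depth from both centres.

**Theorem 4.**

*(a) For a generic scene of six landmarks, every singular position is a limit of ambiguous positions whose second solution passes the chirality check.*

*(b) For a generic scene of seven landmarks, the ambiguous positions lie on at most six lines.*

*(c) There is a nonempty open set of scenes of seven landmarks with no singular and no ambiguous position. There is another in which every scene has ambiguous positions.*

*(d) A generic scene of $m\ge8$ landmarks has no singular and no ambiguous position.*

*Proof.* (a) Generically, no landmark lies on a singular line, since it would then be a zero of the quartic of the other five. Write the singular position as $\rho x_0$, with $x_0\in\mathbb S^2$ and $\rho>0$. Consider the seven equations

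$$q_{u,\ \ell-\tan(\theta/2)\,u\times\ell}(P_i)+n\cdot P_i=0\quad(i=1,\dots,6),\qquad n\cdot\ell=0\tag{7}$$

in $(\ell,u,n)\in\mathbb S^2\times\mathbb S^2\times\mathbb R^3$. At $\theta=0$ they reduce to (4). By the proof of Theorem 2, they have a real solution with $\ell=x_0$ and invertible Jacobian. This solution continues to small $\theta$.

Let $A$ be the rotation by $\theta$ about $u$, and set

$$E=\ell^\times A,\qquad x_\theta=A^\top(\rho\ell-\sin\theta\,\ell\times n).$$

Then $Ex_\theta=\sin\theta\,n$. By (5), $P_i^\top E(P_i-x_\theta)$ is $-\sin\theta$ times the left side of the $i$-th equation in (7), so it vanishes. For small $\theta\ne0$ we have $w_\theta\ne0$, so $E$ is not skew-symmetric. Hence $x_\theta$ is ambiguous, and $x_\theta\to\rho x_0$ as $\theta\to0$.

Place the centre of the second solution at $\rho\ell$. The vectors $P_i$ and $P_i-\rho x_0$ are independent. For small $\theta$, the epipolar constraint therefore gives unique scalars with

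$$\lambda_iP_i-\lambda_i'A(P_i-x_\theta)=\rho\ell .$$

Both tend to $1$, so the depths are positive.

(b) Consider two conditions on the eight points $0,P_1,\dots,P_7$.

- The quadrics through them form a pencil.
- On this pencil, the binary cubic $\det T(M)$ has no complex root in common with the determinant of the $4\times4$ matrix of the quadric.

Together these conditions are Zariski open, and they are invariant under translation. To see that they can hold, take seven vertices of the box $(\pm1,\pm1,\pm c)$, with $c>0$, and the point $(0,2,c)$ as reference centre.

Modulo $X^2-1$, $Y^2-1$ and $Z^2-c^2$, a quadric is multilinear with no $XYZ$ term, so its alternating sum over the vertices is zero. If it vanishes at seven vertices, it vanishes at all eight, and the multilinear remainder is zero. The eighth point then leaves the pencil

$$\lambda(3X^2+Y^2-4)+\lambda'(Z^2-c^2),\qquad 2T(M)=\operatorname{diag}(\lambda'-2\lambda,\ \lambda'+2\lambda,\ 4\lambda-\lambda').\tag{8}$$

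The cubic has the simple roots $\lambda'/\lambda=2,-2,4$. The degenerate members satisfy $\lambda\lambda'(4\lambda+c^2\lambda')=0$. Both conditions therefore hold when $c^2\ne2$, and hence for a generic scene.

For such a scene, at most three orthogonal quadrics pass through the eight points, up to a factor. Each is nondegenerate, so it contains at most two lines through $0$. Parts (a) and (c) of Proposition 2 give at most six lines of ambiguous positions.

(c) At the three roots in (8), with $\lambda=1$, the diagonal of $2T(M)$ is $(0,4,2)$, $(-4,0,6)$ and $(2,6,0)$. Only the second has middle eigenvalue zero. The only orthogonal quadric through the eight points is thus

$$3X^2+Y^2-2Z^2+2c^2-4 .$$

It is a hyperboloid of two sheets for $c=2$ and of one sheet for $c=1$. The simple real roots, the signs of the nonzero eigenvalues and the type of the hyperboloid all persist under small changes of the eight points.

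A hyperboloid of two sheets contains no real line. By Propositions 1 and 2(a), scenes near the example $c=2$ have no singular and no ambiguous position.

Near the example $c=1$, the hyperboloid $q_{u,w}+n\cdot P$ contains a real line $\mathbb R\ell$ through the reference centre. If $\ell$ were parallel to $u$ or $w$, this line would be singular. Theorem 3 excludes that on an open dense set, where Proposition 2(b) then applies.

(d) For generic $P_1,\dots,P_7$, an ambiguous position forces $P_8$ onto one of at most three quadrics. The scenes with an ambiguous position thus form a semialgebraic set of measure zero, which lies in a proper algebraic subset. Theorem 3 excludes singular positions. ∎

If the reference view may also be placed anywhere, exactly one more landmark is needed.

**Corollary 1.** *The least number of distinct landmarks for which some scene has no singular and no ambiguous position, for every choice of reference centre away from the landmarks, is eight.*

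*Proof.* Use all eight points of the example $c=2$ as landmarks. No orthogonal quadric through them contains a real line, so Propositions 1 and 2(a) exclude both failures for every reference centre.

Given at most seven landmarks, put the origin at one of them and apply Theorem 2 to the others. This gives a nonzero $F=q_{x,\omega}+n\cdot P$, with $n\cdot x=0$, that vanishes on all the landmarks. For any real $\tau$,

$$F(P+\tau x)=q_{x,\omega}(P)+n\cdot P+\tau\,(x\times P)\cdot(\omega\times x).$$

The linear part still vanishes at $P=x$. Hence (4) has a nonzero solution when the reference centre is placed at $\tau x$. ∎

## 6 Consequences for observer design

**Corollary 2.** *Consider any scene of at most six landmarks that span $\mathbb R^3$.*

*(a) There is a line through the reference centre with the following property. Along every trajectory of $\dot R=R\Omega^\times$, $\dot x=Rv$ that stays at admissible points of this line, the linearized system has an unobservable solution with constant nonzero attitude error. This includes a camera at rest.*

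*(b) For every radius $\rho>0$ different from all $|P_i|$,*

$$\int_{|x|=\rho}\operatorname{tr}\big[(J^\top J)^{-1}\big]\,\mathrm dx=\infty,$$

*where the integrand is $+\infty$ at singular positions.*

*For a generic scene of at least seven landmarks, on the other hand, $\bar C_t^\top\bar C_t$ and its inverse are uniformly bounded over the admissible positions in any shell $\epsilon\le|x|\le1/\epsilon$.*

*Proof.* (a) Take a real solution $(x_d,\omega,n)$ of (4) from Theorem 2, choosing the sign of $x_d$ to match the trajectory. Since the landmarks span $\mathbb R^3$, we have $\omega\neq0$. Choose $b$ with $b\times x_d=n$.

A fixed rigid displacement maps trajectories to trajectories with the same $(\Omega,v)$. Hence $\delta R=\omega^\times R$, $\delta x=\omega\times x+b$ solves the linearized kinematics. For this solution $\eta=\omega\times x_d+\Pi_xb/|x|$, so the vector in (3) is $b\times x_d=n$ at all times. The linearized output is zero.

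(b) The function $\sigma_{\min}(J)$ is Lipschitz on the sphere and vanishes at some point $x_0$ of it. The integrand is therefore at least a positive multiple of $|x-x_0|^{-2}$, which is not integrable on a surface.

The last statement follows from (6), since the rows of $J$ are bounded by (1). ∎

The integrand in (b) is the first-order mean squared error of least squares under independent unit-variance noise on the pseudo-measurements. Thus even a single singular line makes this error infinite on average over directions.

**Remark 2.** Lemma 2 of [1], in the arXiv version of March 2024, states that $\bar C_t$ has full rank whenever $|x|\ge\epsilon$. Its hypothesis involves only the reference centre and $m\ge5$ landmarks. By Theorem 2, no scene of five or six landmarks has this property. The gap is in eq. (23) of [1], where the vector $\bar w$ is treated as common to all landmarks although it depends on $i$ through $\alpha_i$.

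Corollary 2 restores the lemma for seven generic landmarks and bounded trajectories. Our results concern what a single pair of images provides. They do not rule out uniform observability with fewer landmarks under exciting motion, as in [2].

## 7 Conclusions

We determined how many landmarks the calibrated epipolar measurement needs when the reference view is fixed and the current viewpoint is arbitrary. Five generic landmarks lose rank on a quartic cone, any six lose rank on a line, and seven generic landmarks never do. Seven well-chosen landmarks, or eight generic ones, also give a unique essential matrix at every admissible position. We have not determined which scenes of seven landmarks give the best constant in (6).

## Appendix A Proofs

*Proof of Proposition 1.* The numerator of (1) equals

$$-P_i\cdot(\eta\times x)+(P_i\times x_d)\cdot(\omega\times P_i)-P_i\cdot\big(x_d\times(\omega\times x)\big).$$

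The middle term is $-q_{x_d,\omega}(P_i)$, and $x_d\times(\omega\times x)=|x|\Pi_x\omega$. This proves (3). The map $(\omega,\eta)\mapsto(\omega,n)$ is a linear automorphism of $\mathbb R^3\times x^\perp$, which gives (4) after rescaling $\omega$. ∎

*Proof of Proposition 2.* Substitute Rodrigues' formula

$$AP=\cos\theta\,P+\sin\theta\,u\times P+(1-\cos\theta)(u\cdot P)u$$

into $P^\top\ell^\times AP=AP\cdot(P\times\ell)$. The result is

$$-\sin\theta\,q_{u,\ell}(P)-(1-\cos\theta)(u\cdot P)\big((u\times\ell)\cdot P\big),$$

which is (5).

(a) The polynomial has the required form by (5). It vanishes on the landmarks by (2), and on $\mathbb R\ell$ because $\ell^\top E=0$. If it were zero, $E$ would be skew-symmetric with $Ex=0$. Since $EE^\top=\Pi_\ell$, this would force $E=\pm x_d^\times$.

(b) Normalize $u$ and $\ell$ to unit length. Vanishing on $\mathbb R\ell$ means that $n\cdot\ell=0$ and $w\cdot(\ell\times(u\times\ell))=0$. Thus $w$ is a combination of $\ell$ and $u\times\ell$, and the second coefficient is nonzero because $w\times\ell\neq0$.

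After rescaling the quadric, $w=w_\theta$ for some $\theta\in(0,2\pi)$. Let $E=\ell^\times A$ be the corresponding matrix. It is not skew-symmetric, since $q_{u,w}\ne0$. Every point $x=A^\top(\rho\ell+\ell\times n)$, $\rho\in\mathbb R$, satisfies $Ex=-n$, and hence (2).

(c) Suppose that $P^\top E'(P-x')=\lambda P^\top E(P-x)$, with $\lambda\neq0$, $E=\ell^\times A$ and $E'=\pm\ell^\times A'$. Then $E'/\lambda-E$ is skew-symmetric and annihilated by $\ell^\top$. Hence $E'=\lambda\ell^\times(A+sI_3)$ for some real $s$.

We have $E'E'^\top=\Pi_\ell$ and $A+A^\top=2\cos\theta\,I_3+2(1-\cos\theta)uu^\top$. It follows that

$$s(1-\cos\theta)(\ell\times u)(\ell\times u)^\top$$

is a multiple of $\Pi_\ell$. Its rank is at most one, so it is zero.

If $\cos\theta=1$ or $u\times\ell=0$, then (5) shows that the quadric has the form $k|\ell\times P|^2+n\cdot P$ with $n\perp\ell$, which is degenerate. Therefore $s=0$ and $Ex'=Ex$. Since $E$ has rank two, $x'$ lies on the line $x+\ker E$. ∎

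*Equations common to Lemmas 2 and 3.* Put $\mu_j=x_j\omega_j$ and $s_{jk}=x_j\omega_k+x_k\omega_j$. For $P=(X,Y,Z)$,

$$q_{x,\omega}(P)=(\mu_2+\mu_3)X^2+(\mu_1+\mu_3)Y^2+(\mu_1+\mu_2)Z^2-s_{12}XY-s_{13}XZ-s_{23}YZ .$$

Taking sums and differences, the four equations in (4) for the landmarks $(\pm a,\pm1,1)$ become

$$s_{12}=0,\qquad n=\big(s_{13},\ s_{23},\ -2\mu_1-(a^2+1)(\mu_2+\mu_3)\big).\tag{9}$$

The equation $n\cdot x=0$ then reads

$$-x_1x_3\,\omega_1-a^2x_2x_3\,\omega_2+\big(x_1^2+x_2^2-(a^2+1)x_3^2\big)\omega_3=0.\tag{10}$$

*Proof of Lemma 2.* Take $a=1$. The landmark $(1,0,0)$ adds the equation $\mu_2+\mu_3+s_{13}=0$. Thus $D$ is a nonzero constant times

$$\det\begin{pmatrix}x_2&x_1&0\\-x_1x_3&-x_2x_3&x_1^2+x_2^2-2x_3^2\\x_3&x_2&x_1+x_3\end{pmatrix}=-(x_2^4+fx_2^2-g),$$

where $f=x_1^2-x_3^2$ and $g=x_1x_3(x_1x_3+2f)$.

On the curve, $(x_1,x_3)\ne0$. At a singular point, the derivative in $x_2$ gives $x_2=0$ or $2x_2^2=-f$. The first case requires a repeated factor of $g$, and the second a repeated factor of $f^2+4g$. But

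$$g=x_1x_3(2x_1^2+x_1x_3-2x_3^2),\qquad f^2+4g=\prod_{\pm}\big(x_1^2+(4\pm2\sqrt3)x_1x_3-x_3^2\big),$$

and each has four distinct linear factors. ∎

*Proof of Lemma 3.* Set

$$\alpha=e(2-e),\qquad\gamma=e(a^2+1)-d^2,\qquad\beta=\gamma-e^2,\qquad\nu=\beta-a^2e^2,$$

$$\kappa=(-\alpha,\beta,\gamma)\times(-2,\ a^2-1,\ a^2+1).$$

In the first case of the table,

$$(\alpha,\beta,\gamma,\nu)=(-3,5,14,-31),\qquad\kappa=(-17,-43,19).$$

In the other four,

$$(\alpha,\beta,\gamma,\nu)=\big(\tfrac34,\ \tfrac34-d^2,\ 1-d^2,\ \tfrac12-d^2\big),\qquad\kappa=2\big(\beta,\ d^2-\tfrac14,\ \beta\big).$$

All these numbers are nonzero. Since $d\neq0$ and $e\ne1$, the landmarks $(\pm d,0,e)$ add to (9) and (10) the equations

$$s_{13}=0,\qquad\alpha\mu_1+\beta\mu_2+\gamma\mu_3=0 .$$

Suppose first that $x_1=0$. Then $s_{12}=s_{13}=0$ gives $\omega_1=0$, so $\omega\propto(0,\gamma x_3,-\beta x_2)$. Equation (10) becomes

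$$x_2(\beta x_2^2-\nu x_3^2)=0 .$$

This gives the real solution $x=\mathbf e_3$ and two more, which are real exactly when $\beta\nu>0$.

Suppose next that $x_1\ne0$. Then $s_{12}=s_{13}=0$ gives $\omega\propto(-x_1,x_2,x_3)$, and the remaining equations are

$$-\alpha x_1^2+\beta x_2^2+\gamma x_3^2=0,\qquad x_3\big(-2x_1^2+(a^2-1)x_2^2+(a^2+1)x_3^2\big)=0 .$$

There are two solutions with $x_3=0$, which are real exactly when $\alpha\beta>0$. There are four with $(x_1^2,x_2^2,x_3^2)\propto\kappa$. All four are real if the entries of $\kappa$ have one sign, and none is real otherwise.

The total is $3+2+4=9$, and the signs of the values above give the real counts in the table. ∎
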